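\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Endogeneity identifies the complier causal hazard ratio\\
under dependent censoring of unspecified form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the effect of an endogenous binary treatment on a duration time $T$, when a binary
instrument is available and the censoring time $C$ depends on $T$. The complier causal hazard
ratio (CCHR) is known to be identified under a parametric copula and a parametric model for $C$.
We show that neither is needed when censoring is driven by the duration, the treatment and the
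covariates, and not otherwise by the instrument or the compliance type. The way in which $C$
depends on these three variables is left completely unspecified. We assume two-sided
noncompliance and a proportional hazards model, with its own unknown baseline, in each compliance
group. The hazard of the compliers is then identified, in closed form, wherever it differs from
that of the noncompliers who take the same treatment. Where the two hazards agree, it is in
general not identified. It is therefore the endogeneity of the treatment that resolves the
dependent censoring. We construct a root-$n$ consistent and asymptotically normal estimator of
the CCHR that does not estimate the censoring mechanism. A lower bound shows that the error of
any estimator grows as the endogeneity weakens. The identification result is extended to
censoring that varies with the compliance type and to unspecified relative risk functions.
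\end{abstract}

\section{Introduction}

Two problems often occur together when the effect of a binary treatment $Z$ on a duration $T$ is
studied. The first is endogeneity: subjects choose their treatment on the basis of unmeasured
characteristics that also affect $T$. A binary instrument $W$ solves this problem for the
subgroup of compliers (Imbens and Angrist, 1994; Abadie, 2003). The second is that the censoring
time $C$ may depend on $T$, even given the covariates $X$. The distribution of $T$ is then not
identified without further assumptions, even in a perfect experiment (Tsiatis, 1975). Crommen et
al.\ (2025) deal with the two problems in turn. They weight each observation by its probability
of belonging to a complier. To the weighted data they fit a proportional hazards model for $T$, a
parametric model for $C$ and a parametric copula. However, subject-matter knowledge seldom
indicates which copula or censoring distribution is correct. The aim of this paper is to dispense
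with both, by using the first problem to solve the second.

The National Job Training Partnership Act study, as analyzed by Crommen et al.\ (2025),
illustrates the setting. In their sample, 13\% of the control group received training and about
30\% of the treatment group did not, so that noncompliance is two-sided. The concern about
censoring is that finding a job changes the willingness to attend the next interview. This says
\emph{what} drives the censoring, namely the outcome itself, but it suggests no functional form.
In addition, dropout cannot always be distinguished from administrative censoring in these data.
Our model restricts only what drives the censoring, and it does not use the type of censoring.

\subsection{Related literature}

Most work on dependent censoring is based on copulas. If the copula is known, the margins are
identified (Zheng and Klein, 1995). The parameter of a copula family is identified when both
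margins are parametric (Czado and Van Keilegom, 2023), or when $T$ follows a Cox model and $C$ is
parametric (Deresa and Van Keilegom, 2024). Lo and Wilke (2022) leave the margin of $C$ free,
within a parametric Archimedean family. Exclusion restrictions on the covariates identify the
parameter of an Archimedean family (Hiabu et al., 2025), a whole Archimedean generator (Tedesco,
2026), or ratios of covariate effects under an unknown copula (Shih et al., 2026). Heckman and
Honor\'e (1989) and Abbring and van den Berg (2003) allow for nonparametric dependence, but they
model both risks and use limits at time zero. Ying (2024) uses two sets of proxies for the source
of the dependence. With no assumption on the censoring, Cox regression coefficients can only be
bounded (Willems et al., 2025).

Our assumption on the censoring comes from the literature on nonignorable missing outcomes. Chen
et al.\ (2009) and Imai (2009) identify complier effects for discrete outcomes whose missingness
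depends on the outcome. Zuo et al.\ (2024) study further mechanisms, including, for binary
outcomes, ones that involve both the treatment and the outcome. The closest work is Chen et al.\
(2015). They consider a continuous outcome from a finite-dimensional exponential family, with
missingness that depends on the outcome alone. They observe that the missingness probability
cancels from ratios of densities between compliance groups, and they derive a conditional
likelihood from this. Lemma~\ref{lem:ratio} below is their observation in our setting, and our
criterion function is a version of theirs. They leave open the case in which the mechanism also
involves the treatment or the compliance type.

In the same literature, $W$ would be called a shadow variable. Identification by a shadow
variable is usually obtained from a parametric model (Tang et al., 2003; Zhao and Shao, 2015) or
from a completeness condition (D'Haultf{\oe}uille, 2010). Neither route is open here, since the
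baseline hazards are unknown functions and a binary variable cannot be complete for a continuous
duration. Finally, proportional hazards models for all compliance groups were used by Cuzick et
al.\ (2007) under independent censoring.

\subsection{Approach}

Consider the subjects who take treatment $z$ and whose event is observed. Their probability of
being a complier reveals the ratio of the densities of $T$ for compliers and noncompliers. In
terms of the hazards $\lambda$ and cumulative hazards $\Lambda$ of these two groups, the
logarithm of this ratio is
\[
\log(\lambda^{co}/\lambda^{nc})-(\Lambda^{co}-\Lambda^{nc}).
\]
Under proportional hazards, the first term is affine in a covariate and the second is a sum of
exponentials, so the two terms can be separated. We then know both the ratio and the difference
of the two hazards, and these determine each hazard unless the two are equal. Hence, the
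first-stage weight of Crommen et al.\ (2025) already contains the CCHR. This leads to the
following contributions.
\begin{enumerate}[label=(\roman*)]
\item We identify the hazard of the compliers wherever the treatment is endogenous, with no
copula, no model for $C$ and no condition near time zero (Theorem~\ref{th:id}). The dependence
between $T$ and $C$ may change arbitrarily with $Z$ and $X$, and the causal hazard ratio may vary
over time. Theorem~\ref{th:ext} lets the censoring vary with the compliance type, and it also
covers unspecified relative risk functions.
\item We show that endogeneity is necessary, and we bound the error of every estimator from below
in terms of its strength (Theorem~\ref{th:lower}).
\item We construct an estimator of the CCHR that is root-$n$ consistent and asymptotically
normal, together with a consistent variance estimator (Theorems~\ref{th:cons}
and~\ref{th:normal}). No smoothness of the censoring mechanism is required.
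\end{enumerate}
Our model and that of Crommen et al.\ (2025) are not nested. They leave the noncompliers
unrestricted and allow for one-sided noncompliance. We remove their two parametric assumptions,
and in exchange we model the durations of the noncompliers and link their censoring to that of
the compliers.

\subsection{Outline}

Section~\ref{sec:model} presents the model and Section~\ref{sec:id} the identification results.
The estimator is defined in Section~\ref{sec:est} and studied in Section~\ref{sec:asy}. All
proofs are in the Supplementary Material at the end of the paper. The paper is theoretical, and
the finite-sample performance of the estimator is not examined.

\section{The model}\label{sec:model}

Let $C$ be the first censoring time of any kind, including the end of follow-up. We observe
$O=(Y,\Delta,Z,X^\top,W)$, where $Y=\min\{T,C\}$ and $\Delta=\ind(T<C)$. Ties are allowed and
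count as censored, so that the event itself may cause the loss to follow-up. We write
$X=(X_1,V^\top)^\top\in\mathbb{R}^m$, where $X_1$ is a scalar prognostic covariate and $V$ may be
empty. A finite horizon $\tau$ is fixed throughout. Let $\mu$ be the product of the Lebesgue
measure on $(0,\tau)$ and the law $P_X$ of $X$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.
For functions of $(t,z,x)$, the squared norms for $z=0,1$ are added. Functions are identified
only up to $\mu$-null sets.

\subsection{Potential outcomes}

Let $Z_{W=w}$ and $T_{Z=z}$ be the potential treatments and durations. The observed $Z$ and $T$
are those that correspond to the realized instrument and treatment. The latent type $G$ equals
$co$ (complier) if $Z_{W=1}>Z_{W=0}$, $at$ (always taker) if $Z_{W=1}=Z_{W=0}=1$, and $nt$ (never
taker) if $Z_{W=1}=Z_{W=0}=0$. We assume the following.
\begin{enumerate}[label=(A\arabic*),series=assump]
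\item\label{A1} Given $X$, the instrument $W$ is independent of
$(T_{Z=0},T_{Z=1},Z_{W=0},Z_{W=1})$.
\item\label{A2} $Z_{W=1}\ge Z_{W=0}$ almost surely.
\item\label{A3} The probabilities $\pi_w(X)=\PP(W=w\mid X)$ and $p_g(X)=\PP(G=g\mid X)$ are
almost surely positive, for $w=0,1$ and $g=co,at,nt$.
\end{enumerate}
These are the usual instrumental variable assumptions, with two-sided noncompliance. The subjects
with $Z=z$ consist of compliers and one type of noncompliers: always takers if $z=1$ and never
takers if $z=0$. For a given $z$, we denote this type by $nc$ and its probability by
$p^{nc}_z(x)$. Since $p^{nc}_z(x)=\PP(Z=z\mid W=1-z,X=x)$, all of the functions $\pi_w$ and $p_g$
are identified.

\subsection{Model specification}

For $g\in\{co,nc\}$, let $\lambda_z^g(t,x)$, $\Lambda_z^g(t,x)$ and $f_z^g(t,x)$ be the hazard,
cumulative hazard and density of $T_{Z=z}$ given $X=x$ in group $g$. We further assume the
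following.
\begin{enumerate}[resume*=assump]
\item\label{A4} There is a measurable function $R>0$ such that
$\PP(\Delta=1\mid T,Z,X,W,G)=R(T,Z,X)$ on the event $\{T<\tau\}$.
\item\label{A5} For $t\in(0,\tau)$, $z=0,1$ and $g=co,nc$,
\[
\lambda_z^g(t,x)=\lambda_{0,z}^g(t,v)\exp\{b_z^g(v)\,x_1\},
\]
where $\lambda^g_{0,z}>0$ and $b^g_z\neq0$ are unknown measurable functions, and
$\lambda_{0,z}^g$ is integrable in $t$.
\item\label{A6} For almost every $v$, the law of $X_1$ given $V=v$ has at least six support
points.
\end{enumerate}
Apart from positivity, Assumption~\ref{A4} holds whenever $C$ is independent of $(W,G)$ given
$(T,Z,X)$, whatever the conditional law of $C$ may be. It contains independent censoring given
$(Z,X)$, in the sense that $C$ is independent of $(T,W,G)$, as a special case. What it excludes
is an effect of the instrument or the compliance type on censoring that passes through neither
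$T$ nor $Z$. This is relaxed in Section~\ref{sec:ext}.

Assumption~\ref{A5} imposes proportional hazards in $X_1$ only. The causal hazard ratio
$\lambda_1^{co}/\lambda_0^{co}$ may therefore depend on time and on the covariates. The leading
special case is a Cox model in each group:
\begin{equation}\label{eq:cox}
\lambda_z^{co}(t,x)=e^{h_{co}(t)+z\alpha+x^\top\beta_{co}},\quad
\lambda_1^{nc}(t,x)=e^{h_{at}(t)+x^\top\beta_{at}},\quad
\lambda_0^{nc}(t,x)=e^{h_{nt}(t)+x^\top\beta_{nt}}.
\end{equation}
Here the three log baseline hazards $h_g$ are unspecified, and the three vectors $\beta_g$, whose
first components $\beta_{g,1}$ are nonzero, may or may not coincide. The CCHR is $\exp(\alpha)$.

We compare the compliers and noncompliers through
\[
\rho_z=\log(\lambda_z^{co}/\lambda_z^{nc}),\qquad d_z=\lambda_z^{co}-\lambda_z^{nc},\qquad
D_z=\Lambda_z^{co}-\Lambda_z^{nc},
\]
so that the log density ratio is
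\begin{equation}\label{eq:eta}
\eta_z=\log(f_z^{co}/f_z^{nc})=\rho_z-D_z .
\end{equation}
If the compliance type is unrelated to the potential durations given $X$, then $d_0=d_1=0$. We
say that the treatment is \emph{endogenous at} $(t,z,v)$ if the function
$x_1\mapsto d_z(t,x_1,v)$ is not identically zero, and we let $\cE$ be the set of these points.
On $\cE$, this function has at most one zero.

\section{Identification}\label{sec:id}

We first show that $\eta_z$ is identified, and then that $\eta_z$ determines both hazards on
$\cE$. The proofs for this section are in Section~\ref{app:id} of the Supplementary Material.

\subsection{Identifying the density ratio}

Define
\begin{align*}
\kappa(t,z,x)&=\PP(G=co\mid Y=t,\Delta=1,Z=z,X=x),\\
\nu(t,z,x)&=\PP(W\ne Z\mid Y=t,\Delta=1,Z=z,X=x).
\end{align*}
The function $\kappa$ is the weight of Abadie et al.\ (2002) and Crommen et al.\ (2025),
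evaluated at an uncensored observation. The function $\nu$ involves observed variables only.

\begin{lemma}\label{lem:ratio}
Let $o_z=\log(\pi_zp_{co}/p_z^{nc})$. Under Assumptions \ref{A1}--\ref{A5}, for $t<\tau$,
\begin{equation}\label{eq:nu}
\nu(t,z,x)=\pi_{1-z}(x)\{1-\kappa(t,z,x)\},\qquad
\log\frac{\kappa(t,z,x)}{1-\kappa(t,z,x)}=o_z(x)+\eta_z(t,x).
\end{equation}
In particular, $\eta_0$ and $\eta_1$ are identified.
\end{lemma}

\subsection{Identifying the hazard functions}

A ratio does not change when both densities are multiplied by the same function of $(t,x)$. The
next theorem shows that the proportional hazards structure removes this ambiguity on $\cE$.

\begin{theorem}\label{th:id}
Two models that satisfy Assumptions \ref{A1}--\ref{A6} and give the same law of $O$ have the same
functions $\rho_z$ and $D_z$, and the same set $\cE$. On $\cE$ they also have the same hazards,
which are given by
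\begin{equation}\label{eq:formula}
\lambda_z^{co}(t,x)=\frac{\partial_tD_z(t,x)}{1-\exp\{-\rho_z(t,x)\}},\qquad
\lambda_z^{nc}(t,x)=\frac{\partial_tD_z(t,x)}{\exp\{\rho_z(t,x)\}-1},
\end{equation}
extended by continuity in $x_1$. In particular, in model \eqref{eq:cox} the CCHR is identified
whenever $\mu(d_0d_1\ne0)>0$.
\end{theorem}

The groups need not differ in their covariate effects. In model \eqref{eq:cox} with
$\beta_{co}=\beta_{at}=\beta_{nt}$, it is enough that $h_{at}\neq h_{co}+\alpha$ and
$h_{nt}\ne h_{co}$ on a common time interval, which may be short and far from zero. If $\cE$ has
full measure, the survival functions of all groups are identified on $(0,\tau)$ under the
treatments that they take, and so is $R$. Independent censoring can then be refuted, as it would
force $\lambda^{nc}_z$ to equal the cause-specific hazard among subjects with $Z=z$ and $W=1-z$.

\subsection{The necessity of endogeneity}

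A converse to Theorem~\ref{th:id} requires that some censoring actually occurs. We use the
following condition, which allows any dependent censoring as long as it is accompanied by some
independent loss to follow-up.
\begin{enumerate}[label=(C\arabic*),series=cond]
\item\label{C1} $C=\min\{C',A\}$, where $C'\le\tau$ and Assumption~\ref{A4} holds with
$\ind(T<C')$ in place of $\Delta$. Given $(Z,X)$, the time $A$ is independent of $(T,C',W,G)$ and
has an integrable hazard $\lambda_A(t,z,x)\ge a_0>0$ on $(0,\tau)$. The hazards $\lambda_z^g$ are
bounded by a constant $\bar\lambda$, $\mu$-almost everywhere.
\end{enumerate}

\begin{theorem}\label{th:lower}
Suppose that the true model satisfies Assumptions \ref{A1}--\ref{A6} and Condition~\ref{C1}, and
let $\epsilon_0=\min\{1,a_0/(2\bar\lambda)\}$.
\begin{enumerate}[label=(\arabic*)]
\item There is a second model that satisfies \ref{A1}--\ref{A6} and gives the same law of $O$,
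but whose hazards equal $(1+\epsilon_0)\lambda_z^g$ outside $\cE$.
\item Suppose that \eqref{eq:cox} holds. Let $\underline d=\min\{\|d_0\|,\|d_1\|\}$ and
\[
\epsilon_n=\min\Big\{\epsilon_0,\ \frac{a_0^{1/2}}{2\,\underline d\,n^{1/2}}\Big\}.
\]
For each $n\ge1$ there is a second model, satisfying \ref{A1}--\ref{A6} and \eqref{eq:cox}, with
the following property. Every estimator based on $n$ observations misses $\alpha$ by at least
$\epsilon_n/4$, with probability at least $1/4$, under one of the two models. If
$\underline d=0$, the CCHR is not identified.
\end{enumerate}
\end{theorem}

Under Condition~\ref{C1}, the hazard of the compliers is thus identified on $\cE$ and nowhere
else. In model \eqref{eq:cox}, suppose for instance that $X$ has a density and that the $h_g$ are
analytic. Each $d_z$ is then either identically zero or almost everywhere nonzero. In that case,
\emph{the CCHR is identified if and only if both the always takers and the never takers differ
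from the compliers}.

The proof also shows that the CCHR is not identified when one of these two groups is absent.
Note that the second model records some events as censorings. In part (2) it would be excluded by
a tail condition such as $R(0+,z,x)=1$, which we do not impose.

\subsection{Censoring that depends on the compliance type}\label{sec:ext}

Unmeasured characteristics may also affect dropout directly. We therefore weaken
Assumption~\ref{A4} to
\begin{equation}\label{eq:RG}
\PP(\Delta=1\mid T,Z,X,W,G)=R_G(T,Z,X)>0\quad\text{on }\{T<\tau\}.
\end{equation}

\begin{theorem}\label{th:ext}
Fix $z$, and consider models that satisfy Assumptions \ref{A1}--\ref{A3} and \eqref{eq:RG}.
\begin{enumerate}[label=(\arabic*)]
\item Assume \ref{A5}, \ref{A6}, and that $\log(R_{co}/R_{nc})$ is affine in $x_1$, with
coefficients that are arbitrary functions of $(t,z,v)$. Then $\lambda_z^{co}$ and
$\lambda_z^{nc}$ are identified on $(0,\tau)$ for almost every $v$ with
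$b_z^{co}(v)\ne b_z^{nc}(v)$.
\item Assume instead that $\lambda^g_z(t,x)=\lambda_g(t)\phi_g(x)$ for unspecified positive
functions $\phi_g$ and positive integrable functions $\lambda_g$, and that $R_{co}/R_{nc}$ does
not depend on $x$. Suppose that, in the true model, $\lambda_{co}$ and $\lambda_{nc}$ are not
proportional, and that the random variables
\[
\phi_{co}(X),\quad\phi_{nc}(X),\quad\phi_{co}(X)^2,\quad\phi_{nc}(X)^2,\quad
\phi_{co}(X)\phi_{nc}(X)
\]
are linearly independent. Then $\lambda_z^{co}$ and $\lambda_z^{nc}$ are identified on
$(0,\tau)$.
\end{enumerate}
\end{theorem}

Both parts allow the hazard of $C$ given $(T,Z,X,G)$ to be the sum of an arbitrary function of
$(c,T,Z,X)$ and an arbitrary function of $(c,T,Z,G)$. Part (2) also shows that identification is
not an artifact of the exponential link. Its last condition only requires that the pair of
relative risks is not confined to a conic through the origin.

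\section{Estimation}\label{sec:est}

We return to Assumption~\ref{A4} and model \eqref{eq:cox}. The data are $n$ independent copies of
$O$, with law $P$ and empirical measure $\PP_n$. Let
$\theta=(\alpha,\beta_{co},\beta_{at},\beta_{nt},h_{co},h_{at},h_{nt})$, with true value
$\theta^*$. We write $|\theta|_\infty$ for the supremum of the absolute values of all components.
We write $|\theta|_2$ for the Hilbert norm that is Euclidean in $(\alpha,\beta_g)$ and
$L^2(0,\tau)$ in the $h_g$.

\subsection{Estimating the parameters of interest}

In a first step, we fit a finite-dimensional model $\pi_w(x;\gamma)$, $p_g(x;\gamma)$ to the
fully observed variables $(W,Z,X)$, which gives an estimator $\hat\gamma$. Examples are
multinomial logit models, or the saturated model if $X$ takes finitely many values.

In a second step, we regress the instrument on the observed event time. Let $\eta(\theta)$,
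$\kappa(\theta,\gamma)$ and $\nu(\theta,\gamma)$ be defined by \eqref{eq:cox}--\eqref{eq:nu}.
Inside expectations and sample means, they are evaluated at $(Y,Z,X)$. With $U=\ind(W\ne Z)$ and
$J=\Delta\ind(Y<\tau)$, the conditional log-likelihood of one observation is
\[
\ell(\theta,\gamma)=J\big[U\log\nu(\theta,\gamma)+(1-U)\log\{1-\nu(\theta,\gamma)\}\big].
\]
It does not involve $R$. Divide $[0,\tau]$ into $K$ intervals of equal length. For an integer
$s$, let $\cP_K$ be the linear space of all $\theta$ for which each $h_g$ is a polynomial of
degree less than $s$ on each interval. For a constant $B$, let
\[
\Theta_B=\{\theta:\ |\theta|_\infty\le B\text{ and }|\beta_{g,1}|\ge1/B\text{ for all }g\}.
\]
The estimator $\hat\theta$ is any measurable maximizer of $\PP_n\ell(\theta,\hat\gamma)$ over the
compact set $\Theta_B\cap\cP_K$.

\subsection{Estimating the variance}

A direction $\delta$ in the parameter space changes $\log\lambda_z^g$ by a function $u_z^g$,
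which is linear in $\delta$. The derivatives of $\eta$ and $\ell$ in this direction are
\begin{align*}
(L_\theta\delta)(t,z,x)&=(u_z^{co}-u_z^{nc})(t,x)
-\int_0^t(\lambda_z^{co}u_z^{co}-\lambda_z^{nc}u_z^{nc})(t',x)\,dt',\\
\dot\ell(\theta,\gamma)[\delta]&=-J(U-\nu)\frac{\kappa}{1-\nu}\,L_\theta\delta,
\end{align*}
where we used that $\partial\nu/\partial\eta=-\nu\kappa$. Let a hat denote evaluation at
$(\hat\theta,\hat\gamma)$, and let $\delta_\alpha$ be the first component of $\delta$. Define
$\hat\xi\in\cP_K$ by the linear equations
\begin{equation}\label{eq:xihat}
\PP_n\Big[J\frac{\hat\nu\hat\kappa^2}{1-\hat\nu}(L_{\hat\theta}\hat\xi)(L_{\hat\theta}\delta)\Big]
=\delta_\alpha\quad\text{for all }\delta\in\cP_K .
\end{equation}
With $\hat\Psi$ an estimate of the influence function of $\hat\gamma$, we put
\[
\hat c=\PP_n\Big[J\frac{\hat\kappa}{1-\hat\nu}(L_{\hat\theta}\hat\xi)\,\partial_\gamma\hat\nu\Big],
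\qquad
\hat\sigma^2=\PP_n\big(\dot\ell(\hat\theta,\hat\gamma)[\hat\xi]+\hat c^\top\hat\Psi\big)^2 .
\]

\section{Asymptotic properties}\label{sec:asy}

Formula \eqref{eq:formula} differentiates a function that is estimated nonparametrically, so the
parametric rate does not follow from identification alone. We need the following conditions, in
which $d_z$ refers to the true model.
\begin{enumerate}[resume*=cond]
\item\label{C2} $X$ is bounded, and $R(t,z,x)$ is bounded away from zero for $t<\tau$.
\item\label{C3} The functions $h_g^*$ are $s$ times continuously differentiable on $[0,\tau]$,
with $s\ge6$. Moreover, $|\theta^*|_\infty<B$ and $|\beta^*_{g,1}|>1/B$ for all $g$.
\item\label{C4} $\mu(d_0d_1\neq0)>0$. Moreover, with $\tilde X=(1,X^\top)^\top$, the matrix
$\EX[(d_0^2+d_1^2)(t,X)\tilde X\tilde X^\top]$ is nonsingular for every $t\in[0,\tau]$.
\item\label{C5} The first-step model is correct, with true value $\gamma^*$. On a closed ball
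$\Gamma$ around $\gamma^*$ and uniformly in $x$, the functions $\pi_w$ and $p_g$ are bounded away
from zero and have two bounded continuous derivatives in $\gamma$. Moreover,
$\hat\gamma-\gamma^*=\PP_n\Psi+o_p(n^{-1/2})$ for a centered and square integrable
$\Psi=\Psi(W,Z,X)$, and $\PP_n|\hat\Psi-\Psi|^2=o_p(1)$.
\item\label{C6} $K^{11}(\log n)^2/n\to0$ and $nK^{-2s}\to0$.
\end{enumerate}
Condition~\ref{C2} is the only regularity condition on the censoring. The first part of
Condition~\ref{C4} is the identification condition of Theorem~\ref{th:id}. If the $\beta_g$
coincide and the covariance matrix of $X$ has full rank, its second part says that $d_0$ and
$d_1$ never vanish at the same time. The hazards may therefore cross. Condition~\ref{C6} holds
for $K\asymp n^a$ with $1/(2s)<a<1/11$. We have not optimized these exponents.

\begin{theorem}\label{th:cons}
In model \eqref{eq:cox}, under Assumptions \ref{A1}--\ref{A6} and Conditions
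\ref{C2}--\ref{C6},
\[
|\hat\theta-\theta^*|_\infty=O_p\big(K^2(\log n/n)^{1/2}\big)=o_p(1).
\]
\end{theorem}

For the next theorem, let $\chi(t)=t(\tau-t)$. Let $\bar d$ be the supremum of
$|d_z|+|\partial_td_z|$ over $z$, $t\le\tau$ and the support of $X$, and define
\[
\mathcal D=\bar d^{\,-3}\int\chi\,d_0^2d_1^2\,d\mu>0 .
\]

\begin{theorem}\label{th:normal}
Under the conditions of Theorem~\ref{th:cons}, there is a $\sigma\in(0,\infty)$ such that
\[
n^{1/2}(\hat\alpha-\alpha^*)\xrightarrow{\ d\ }\mathcal N(0,\sigma^2)
\qquad\text{and}\qquad\hat\sigma\xrightarrow{\ p\ }\sigma .
\]
Moreover, $\sigma\le c_0/\mathcal D$, where $c_0$ depends only on $\tau$, $B$, $P_X$,
$\EX|\Psi|^2$ and the bounds in Conditions \ref{C2} and~\ref{C5}.
\end{theorem}

An asymptotic 95\% confidence interval for the CCHR is therefore
$\exp(\hat\alpha\pm1.96\,\hat\sigma n^{-1/2})$. The positivity of the information for $\alpha$ is
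not assumed, but derived from the endogeneity. Suppose, for example, that
$\lambda_z^{nc}=(1+\iota)\lambda_z^{co}$ for a small $\iota\neq0$. Both $\mathcal D$ and
$\underline d$ are then proportional to $|\iota|$. The asymptotic standard error is at most of
order $1/(|\iota|n^{1/2})$, which is the order of the lower bound in Theorem~\ref{th:lower}. We
do not claim that $\sigma^2$ equals the semiparametric efficiency bound.

\appendix
\section*{Supplementary Material}

\section{Proofs of the identification results}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Condition on $X=x$. A complier has $Z=z$ if and only if $W=z$, while a noncomplier of type $nc$
has $Z=z$ for both values of $W$. By \ref{A1}, \ref{A2} and \ref{A4}, the sub-density of $Y$ on
$\{\Delta=1,Z=z\}$ is therefore the sum of three positive terms:
\[
\pi_zp_{co}f_z^{co}R,\qquad\pi_zp_z^{nc}f_z^{nc}R,\qquad\pi_{1-z}p_z^{nc}f_z^{nc}R .
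\]
They correspond to compliers, noncompliers with $W=z$ and noncompliers with $W\ne z$. The share
of the first term is $\kappa$ and the share of the third is $\nu$. The factor $R$ cancels, which
gives \eqref{eq:nu}. Since $\nu$, $\pi_w$ and $o_z$ are identified, so is $\eta_z$.
\end{proof}

For $b=(b_1,\dots,b_4)$ with nonzero real entries, not necessarily distinct, let
$Q_b(u)=\prod_j(u-b_j)$. Let $\mathcal Y_b$ be the six-dimensional space of real solutions $y$ of
$\partial^2Q_b(\partial)y=0$ on $\mathbb R$, where $\partial$ denotes differentiation. The first
part of the next lemma is the classical bound on the zeros of exponential polynomials.

\begin{lemma}\label{lem:zeros}
A nonzero $y\in\mathcal Y_b$ has at most five zeros. If $a$ is affine and
$H(x_1)=\sum_jc_je^{b_jx_1}$, then $y=a+H$ belongs to $\mathcal Y_b$ and
\begin{equation}\label{eq:Q}
\partial Q_b(\partial)y=Q_b(0)\,\partial a,\qquad
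Q_b(\partial)y=Q_b(0)\,a+Q_b'(0)\,\partial a .
\end{equation}
Consequently, if $a+H$ has six zeros, then $a\equiv0$ and $H\equiv0$.
\end{lemma}

\begin{proof}
We show by induction that a nonzero solution of $\prod_{j=1}^k(\partial-b_j)y=0$, with arbitrary
real $b_j$, has at most $k-1$ zeros. Consider
$(\partial-b_k)y=e^{b_kx_1}\partial(e^{-b_kx_1}y)$. If this function vanishes identically, then
$y$ has no zeros. Otherwise it has at most $k-2$ zeros, and Rolle's theorem gives the claim.
Next, \eqref{eq:Q} follows from $Q_b(\partial)H=0$ and $\partial^2a=0$. If $y=a+H$ has six zeros,
then $y\equiv0$, and \eqref{eq:Q} gives $a\equiv0$ because $Q_b(0)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:id}]
Mark the second model with a tilde and fix $z$. By Lemma~\ref{lem:ratio} and \eqref{eq:eta},
\[
(\rho_z-\tilde\rho_z)-(D_z-\tilde D_z)=0\qquad\mu\text{-almost everywhere}.
\]
For almost every $(t,v)$, the left-hand side is a continuous function of $x_1$ that vanishes
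almost surely given $V=v$. By \ref{A6}, it has at least six zeros. By \ref{A5}, the first bracket
is affine in $x_1$, and the second is a combination of four exponentials with nonzero rates.
Lemma~\ref{lem:zeros} shows that both brackets vanish for all $x_1\in\mathbb R$.

The set $\cE$ is the set on which $\rho_z(t,\cdot,v)\not\equiv0$, so it is the same in both
models. Since $D_z$ and $\tilde D_z$ are absolutely continuous in $t$, they agree for all $t$,
and hence $d_z=\tilde d_z$ for almost every $t$. Finally,
\[
\partial_tD_z=d_z=\lambda_z^{co}(1-e^{-\rho_z})=\lambda_z^{nc}(e^{\rho_z}-1).
\]
On $\cE$, the affine function $\rho_z(t,\cdot,v)$ has at most one zero, which gives
\eqref{eq:formula}. If $\mu(d_0d_1\ne0)>0$, then $\lambda_0^{co}$ and $\lambda_1^{co}$ are both
identified on a common set of positive measure. In model \eqref{eq:cox}, their ratio is
$\exp(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
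Let $\epsilon(t,z,v)$ be measurable with values in $[0,\epsilon_0]$. We construct a model that
satisfies \ref{A1}--\ref{A6}, has hazards $(1+\epsilon)\lambda_z^g$, and gives a law $\tilde P$
of $O$ with Kullback--Leibler divergence
\begin{equation}\label{eq:KL}
\mathrm{KL}(P,\tilde P)\le\frac2{a_0}\sum_{z=0}^1\int\epsilon^2d_z^2\,d\mu .
\end{equation}

\emph{Construction.} Keep all variables of the true model except $A$. Given $(G,X)$, draw $M_0$
and $M_1$ independently of everything else. Let $M_z$ have hazard $\epsilon\lambda_z^G$ on
$(0,\tau)$ and hazard zero afterwards, and let $M_z=\infty$ if type $G$ never takes treatment
$z$. Given $(Z,X)$, draw $\tilde A$ independently of everything else, with hazard
$\lambda_A-\epsilon\lambda_Z^{co}\ge a_0/2$ on $(0,\tau)$. Define
\[
\tilde T_{Z=z}=\min\{T_{Z=z},M_z\},\qquad A'=\min\{\tilde A,M_Z\},\qquad
\tilde C=\min\{C',A'\}.
\]
The new hazards are $(1+\epsilon)\lambda_z^g$. Assumption~\ref{A5} holds because $\epsilon$ does
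not depend on $x_1$, and \ref{A1}--\ref{A3} and \ref{A6} are inherited. The new observations are
\begin{equation}\label{eq:newobs}
\tilde Y=\min\{T,C',A'\},\qquad\tilde\Delta=\ind(T<\min\{C',A'\}).
\end{equation}

\emph{Assumption~\ref{A4}.} Let $R'$ be the function in \ref{A4} that belongs to $\ind(T<C')$.
Condition on $Z=z$, $X$, $W$ and $G=g$. For $t<\tau$, the sub-density of $\tilde T$ on
$\{\tilde\Delta=1\}$ and the density of $\tilde T$ are, respectively,
\[
f_z^gR'\exp\Big\{-\int_0^t(\lambda_A-\epsilon\lambda_z^{co}+\epsilon\lambda_z^g)\Big\}
\qquad\text{and}\qquad
(1+\epsilon)f_z^g\exp\Big\{-\int_0^t\epsilon\lambda_z^g\Big\}.
\]
Their ratio is positive and depends on neither $g$ nor $W$, as required.

\emph{The bound \eqref{eq:KL}.} By \eqref{eq:newobs} and $C'\le\tau$, the new data are obtained
from the old by replacing $\min\{A,\tau\}$ with $\min\{A',\tau\}$. Given $(T,C',Z,X,W,G)$, the
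hazard $\lambda'$ of $A'$ equals $\lambda_A$ for compliers. For noncompliers it equals
$\lambda_A-\epsilon d_Z\ge a_0/2$. Using $\log u\le u-1$, the divergence between the two
conditional laws is
\[
\int_0^\tau e^{-\int_0^t\lambda_A}
\Big(\lambda_A\log\frac{\lambda_A}{\lambda'}-\lambda_A+\lambda'\Big)dt
\le\int_0^\tau\frac{(\lambda_A-\lambda')^2}{\lambda'}\,dt .
\]
Averaging and applying the data processing inequality gives \eqref{eq:KL}.

\emph{Conclusion.} For (1), take $\epsilon=\epsilon_0$ outside $\cE$ and $\epsilon=0$ on $\cE$.
The right-hand side of \eqref{eq:KL} is then zero. For (2), choose $z_0$ with
$\|d_{z_0}\|=\underline d$, and take $\epsilon=\epsilon_n\ind(z=z_0)$. The new model is of the
form \eqref{eq:cox}, with $|\tilde\alpha-\alpha|=\log(1+\epsilon_n)\ge\epsilon_n/2$. By
\eqref{eq:KL}, $n\,\mathrm{KL}(P,\tilde P)\le1/2$. Pinsker's inequality bounds the total
variation distance between the laws of the two samples by $1/2$. No estimate lies at distance
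less than $\epsilon_n/4$ from both $\alpha$ and $\tilde\alpha$, so the two error probabilities
sum to at least $1/2$. If $\underline d=0$, then $\tilde P=P$. The same is true if no noncomplier
takes treatment $z_0$, because then $\lambda'=\lambda_A$ for every subject.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ext}]
Under \eqref{eq:RG}, the proof of Lemma~\ref{lem:ratio} identifies
$\{\rho_z+\log(R_{co}/R_{nc})\}-D_z$.

(1) The term in braces is affine in $x_1$. As in the proof of Theorem~\ref{th:id}, it follows
that
\[
D_z(t,x)=\Lambda_z^{co}(t,0,v)\,e^{b_z^{co}(v)x_1}-\Lambda_z^{nc}(t,0,v)\,e^{b_z^{nc}(v)x_1}
\]
is identified for all $t$ and all $x_1\in\mathbb R$. If the two rates differ, the linear
independence of exponentials forces every competing model to have the same two terms. The
positive term is $\Lambda_z^{co}$ and the negative term is $-\Lambda_z^{nc}$.

(2) Write $1$ and $2$ for $co$ and $nc$, and let $\Lambda_j(t)=\int_0^t\lambda_j$, so that
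$D_z=\Lambda_1\phi_1-\Lambda_2\phi_2$. Consider a competing model, and put
$k=\log(\phi_1/\phi_2)-\log(\tilde\phi_1/\tilde\phi_2)$. For almost every $t$, the variable
$k(X)-(D_z-\tilde D_z)(t,X)$ is almost surely constant. Letting $t\to0$ along such values shows
that $k(X)$ is almost surely constant. After moving a constant factor from $\tilde\phi_1$ to
$\tilde\lambda_1$, we may assume that $k=0$, that is,
\begin{equation}\label{eq:conic}
\tilde\phi_1\phi_2=\tilde\phi_2\phi_1 .
\end{equation}
By continuity, $D_z(t,\cdot)$ and $\tilde D_z(t,\cdot)$ agree modulo constants for every $t$.

The functions $1,\phi_1,\phi_2$ are linearly independent, as is seen by multiplying them by
$\phi_1$. Since $\Lambda_1$ and $\Lambda_2$ are not proportional, the functions $D_z(t,\cdot)$
span the two-dimensional space generated by $\phi_1$ and $\phi_2$ modulo constants. This space is
contained in the one generated by $\tilde\phi_1$ and $\tilde\phi_2$, so the two spaces are equal.
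Hence $\tilde\phi_j=a_j\phi_1+b_j\phi_2+c_j$ for some constants, and \eqref{eq:conic} becomes
\[
(a_1-b_2)\phi_1\phi_2+b_1\phi_2^2-a_2\phi_1^2+c_1\phi_2-c_2\phi_1=0 .
\]
All five coefficients vanish by assumption, so $\tilde\phi_j=a_1\phi_j$ for $j=1,2$. Comparing
$D_z$ with $\tilde D_z$ now gives $a_1\tilde\Lambda_j=\Lambda_j$. The two models therefore have
the same hazards.
\end{proof}

\section{Technical lemmas}

From here on, the conditions of Theorem~\ref{th:cons} are in force. The symbol $\lesssim$ denotes
an inequality up to a constant that depends on neither $n$ nor $K$. We first give a quantitative
version of Lemma~\ref{lem:zeros}, which remains valid when the rates merge.

\begin{lemma}\label{lem:sep}
Let $\mathcal B$ be a compact subset of $\mathbb R\setminus\{0\}$. Then
\[
\EX[a(X)^2]\lesssim\EX[\{a(X)+H(X)\}^2],
\]
uniformly over all affine functions $a$ on $\mathbb R^m$ and all
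$H(x)=\sum_{j=1}^4c_j(v)e^{b_jx_1}$ with $b\in\mathcal B^4$.
\end{lemma}

\begin{proof}
Use the initial values $\vec y=(y(0),\dots,\partial^5y(0))$ as coordinates on $\mathcal Y_b$. The
corresponding basis functions are jointly continuous in $(b,x_1)$. By Lemma~\ref{lem:zeros} and
\ref{A6}, their Gram matrix under the law of $X_1$ given $V=v$ is positive definite for almost
every $v$. As $X$ is bounded, this matrix is continuous in $b$. Its smallest eigenvalue therefore
has a positive minimum $\varrho(v)$ over $\mathcal B^4$, and $\varrho$ is measurable and bounded.

Fix $v$ and let $y=(a+H)(\cdot,v)$. Evaluate \eqref{eq:Q} at $x_1=0$. Since $|Q_b(0)|$ is bounded
away from zero, the intercept and slope of $a(\cdot,v)$ are $\lesssim|\vec y|$ in absolute value.
Hence,
\[
\varrho(v)\,\EX[a(X)^2\mid V=v]\lesssim\varrho(v)|\vec y|^2\le\EX[\{a(X)+H(X)\}^2\mid V=v].
\]
Now integrate over $v$. The quadratic forms $\EX[\varrho(V)a(X)^2]$ and $\EX[a(X)^2]$ have the
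same null space on the finite-dimensional space of affine functions, so they are equivalent.
\end{proof}

Let $\chi_K(t)=r(1-r)$, where $r$ is the fractional part of $Kt/\tau$. Let $h$ be a polynomial of
degree less than $s$ on each of the $K$ intervals, with piecewise derivative $h'$. By rescaling
each interval and using the equivalence of norms in finite dimension, we obtain
\begin{equation}\label{eq:poly}
\int(h')^2\lesssim K^2\int h^2,\qquad\int h^2\lesssim\int\chi_Kh^2,\qquad
\sup h^2\lesssim K\int h^2 .
\end{equation}
In particular, $|\delta|_\infty\lesssim K^{1/2}|\delta|_2$ on $\cP_K$. The next lemma is the main
step. It shows that recovering $\theta$ from $\eta$ costs a factor $K$, but recovering $\alpha$
does not.

\begin{lemma}\label{lem:stab}
Let $\delta\in\cP_K$ be such that $\theta=\theta^*+\delta\in\Theta_{2B}$, and let
$\omega=\|\eta(\theta)-\eta(\theta^*)\|$. Then
\begin{equation}\label{eq:stab}
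|\delta_\alpha|\lesssim\omega/\mathcal D,\qquad|\delta|_2\lesssim K\omega ,
\end{equation}
where the first constant depends only on $\tau$, $B$ and $P_X$. With $L=L_{\theta^*}$, the same
bounds hold for all $\delta\in\cP_K$ when $\omega$ is replaced by $\|L\delta\|$.
\end{lemma}

\begin{proof}
A star denotes evaluation at $\theta^*$, and $d_z$ always refers to $\theta^*$. For each $t$, the
function $\rho_z-\rho_z^*$ is affine in $x$, and $D_z-D_z^*$ has the form of $H$ in
Lemma~\ref{lem:sep}. Applying that lemma and integrating over $t$ gives
\begin{equation}\label{eq:split}
\|\rho_z-\rho_z^*\|+\|D_z-D_z^*\|\lesssim\omega .
\end{equation}
Let $\zeta(t)=(h_{co}(t)-h^*_{co}(t),(\beta_{co}-\beta^*_{co})^\top)^\top$ and
$u(t,x)=(1,x^\top)\zeta(t)$. Then $u_z=u+z\delta_\alpha$ equals
$\log(\lambda_z^{co}/\lambda_z^{co*})$, and
$\lambda_z^{nc}=\lambda_z^{nc*}\exp\{u_z-(\rho_z-\rho_z^*)\}$. Therefore,
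\[
\partial_t(D_z-D_z^*)=d_z(e^{u_z}-1)+\lambda_z^{nc*}e^{u_z}\big\{1-e^{-(\rho_z-\rho_z^*)}\big\}.
\]
All exponents in this identity are uniformly bounded. Let $\psi(t,x)$ be Lipschitz in $t$ and
zero at $t=0$ and $t=\tau$. Multiply the identity by $\psi$, integrate the left-hand side by
parts, and use \eqref{eq:split}. This yields
\begin{equation}\label{eq:test}
\Big|\int d_z(e^{u_z}-1)\psi\,d\mu\Big|\lesssim\omega\,(\|\psi\|+\|\partial_t\psi\|).
\end{equation}

First take $\psi=\chi\,d_zd_{1-z}^2$ in \eqref{eq:test}, and subtract the integral for $z=0$ from
that for $z=1$. We obtain
\[
|e^{\delta_\alpha}-1|\int\chi\,d_0^2d_1^2e^u\,d\mu\lesssim\omega\,\bar d^{\,3}.
\]
Since $u$ and $\delta_\alpha$ are bounded, this is the first bound in \eqref{eq:stab}.

Next take $\psi=\chi_Kd_zu$. This function is Lipschitz in $t$, because $\chi_K$ vanishes at the
knots, and \eqref{eq:poly} gives $\|\psi\|+\|\partial_t\psi\|\lesssim K\|u\|$. Moreover,
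$|e^{u_z}-e^u|\lesssim|\delta_\alpha|\lesssim\omega$ and $u^2\lesssim u(e^u-1)$. Summing
\eqref{eq:test} over $z$ therefore gives
\[
\int\chi_K(d_0^2+d_1^2)u^2\,d\mu\lesssim K\omega\|u\|\lesssim
K\omega\Big(\int_0^\tau|\zeta|^2\Big)^{1/2}.
\]
The matrix in \ref{C4} is continuous in $t$, so its smallest eigenvalue is bounded away from zero
on $[0,\tau]$. Together with \eqref{eq:poly}, this bounds the left-hand side from below by a
positive multiple of $\int|\zeta|^2$. Hence $\int|\zeta|^2\lesssim K^2\omega^2$, which controls
the components of $\delta$ that belong to the compliers. For the other components, we have
\[
\|\log(\lambda_z^{nc}/\lambda_z^{nc*})\|=\|u_z-(\rho_z-\rho_z^*)\|\lesssim K\omega ,
\]
and $\EX[\tilde X\tilde X^\top]$ is nonsingular by \ref{C4}. This proves the second bound.

For the last statement, apply \eqref{eq:stab} to $r\delta$, divide by $r$ and let
$r\downarrow0$.
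\end{proof}

\section{Proofs of the asymptotic results}

We use three direct consequences of Conditions \ref{C2}, \ref{C3}, \ref{C5} and \ref{C6}.
\begin{enumerate}[label=(\alph*)]
\item For $|\theta|_\infty\le2B$ and $\gamma\in\Gamma$, the functions $\nu$ and $\kappa$ are
bounded away from $0$ and $1$. The derivatives of $\eta$, $\kappa$, $\nu$ and $\ell$ of total
order at most three, and of order at most two in $\gamma$, are uniformly bounded. Here,
derivatives in $\theta$ are taken with respect to $|\cdot|_\infty$.
\item On $\{J=1,Z=z\}$, the pair $(Y,X)$ has a sub-density with respect to $\mu$ that is bounded
away from zero and infinity. It is the sum of the three terms in the proof of
Lemma~\ref{lem:ratio}.
\item Taylor expansion on each interval gives a $\theta_K\in\cP_K$, with the same
finite-dimensional components as $\theta^*$, such that
$|\theta_K-\theta^*|_\infty\lesssim K^{-s}=o(n^{-1/2})$. It lies in $\Theta_B$ for large $n$.
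\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
Let $r_n=(K\log n/n)^{1/2}$. For $(\theta,\gamma)\in(\Theta_B\cap\cP_K)\times\Gamma$, put
\[
F=\ell(\theta,\gamma)-\ell(\theta^*,\gamma^*),\qquad
q(\theta,\gamma)=\|\nu(\theta,\gamma)-\nu(\theta^*,\gamma^*)\|.
\]
By Lemma~\ref{lem:ratio}, $-PF$ is an average of Kullback--Leibler divergences between Bernoulli
laws. Facts (a) and (b) thus give $|F|\lesssim1$, $PF^2\lesssim q^2$ and
$q^2\lesssim-PF\lesssim q^2$.

The index set is a bounded subset of a normed space of dimension $O(K)$. It therefore has a
$1/n$-net in the supremum norm whose cardinality has logarithm $O(K\log n)$. Both $F$ and $q$ are
Lipschitz in this norm. By Bernstein's inequality and a union bound over the net, with
probability tending to one,
\[
|(\PP_n-P)F|\lesssim q(\theta,\gamma)\,r_n+r_n^2\quad\text{for all }(\theta,\gamma).
\]
We have $\PP_n\ell(\hat\theta,\hat\gamma)\ge\PP_n\ell(\theta_K,\hat\gamma)$ and
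$q(\theta_K,\hat\gamma)=O_p(n^{-1/2})$. With $\hat q=q(\hat\theta,\hat\gamma)$, it follows that
$\hat q^2\lesssim\hat q\,r_n+O_p(r_n^2)$, so that $\hat q=O_p(r_n)$. Since
$|\partial\nu/\partial\eta|$ is bounded away from zero and
$\hat\gamma-\gamma^*=O_p(n^{-1/2})$, we obtain
$\|\eta(\hat\theta)-\eta(\theta^*)\|=O_p(r_n)$.

Let $\hat\delta=\hat\theta-\theta_K\in\cP_K$. By (c), the point $\theta^*+\hat\delta$ is within
$o(n^{-1/2})$ of $\hat\theta$ in the supremum norm, so it lies in $\Theta_{2B}$ for large $n$.
Lemma~\ref{lem:stab} and \eqref{eq:poly} now give
\begin{equation}\label{eq:rates}
|\hat\delta|_2=O_p(Kr_n),\qquad|\hat\theta-\theta^*|_\infty=O_p(K^{3/2}r_n),
\end{equation}
which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:normal}]
In this proof, $\nu$ and $\kappa$ without arguments denote the true functions. We use the Riesz
representation argument for sieve estimators (Shen, 1997), and verify each step directly.

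\emph{Step 1: the representer.} Define
\[
\langle f_1,f_2\rangle=\EX\Big[J\frac{\nu\kappa^2}{1-\nu}f_1f_2\Big].
\]
By (a) and (b), the norm of this inner product is equivalent to $\|\cdot\|$. By
Lemma~\ref{lem:stab}, there is a unique $\xi_K\in\cP_K$ such that
$\langle L\xi_K,L\delta\rangle=\delta_\alpha$ for all $\delta\in\cP_K$. Taking $\delta=\xi_K$ and
using the lemma again gives
\begin{equation}\label{eq:xi}
\|L\xi_K\|\lesssim1/\mathcal D,\qquad|\xi_K|_2\lesssim K,\qquad|\xi_K|_\infty\lesssim K^{3/2}.
\end{equation}
The operator $L$ is bounded on the Hilbert space $\mathcal H=\{\delta:|\delta|_2<\infty\}$, and
the distance from any element of $\mathcal H$ to $\cP_K$ tends to zero. The inequality
$|\delta_\alpha|\lesssim\|L\delta\|/\mathcal D$ therefore extends to $\mathcal H$. By the Riesz
theorem, the closure of $L\mathcal H$ contains a function $a^*$ with
$\langle a^*,L\delta\rangle=\delta_\alpha$ for all $\delta\in\mathcal H$, and
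$0<\|a^*\|\lesssim1/\mathcal D$. The function $L\xi_K$ is the orthogonal projection of $a^*$ on
$L\cP_K$. Hence $\|L\xi_K-a^*\|\to0$.

\emph{Step 2: expansion of the score equation.} Let
$\dot\ell_K(\theta,\gamma)=\dot\ell(\theta,\gamma)[\xi_K]$. By Theorem~\ref{th:cons} and
\ref{C3}, with probability tending to one, $\hat\theta$ is an interior point of
$\Theta_B\cap\cP_K$ in $\cP_K$. In that case $\PP_n\dot\ell_K(\hat\theta,\hat\gamma)=0$. A Taylor
expansion gives
\begin{equation}\label{eq:taylor}
0=\PP_n\dot\ell_K+\PP_n\partial_\theta\dot\ell_K[\hat\theta-\theta^*]
+(\PP_n\partial_\gamma\dot\ell_K)^\top(\hat\gamma-\gamma^*)+\mathrm{Rem},
\end{equation}
where all functions are evaluated at $(\theta^*,\gamma^*)$. By (a), \eqref{eq:rates},
\eqref{eq:xi} and \ref{C6},
\[
|\mathrm{Rem}|\lesssim|\xi_K|_\infty\big(|\hat\theta-\theta^*|_\infty+|\hat\gamma-\gamma^*|\big)^2
=O_p(K^{11/2}\log n/n)=o_p(n^{-1/2}).
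\]

We next replace $\PP_n$ by $P$ in the two linear terms. Let $(e_j)$ be an orthonormal basis of
$\cP_K$. It has $O(K)$ elements, and
$|\partial_\theta\dot\ell_K[e_j]|\lesssim|\xi_K|_\infty|e_j|_\infty\lesssim K^2$. By the
Cauchy--Schwarz and Markov inequalities,
\[
\big|(\PP_n-P)\partial_\theta\dot\ell_K[\hat\delta]\big|
\le|\hat\delta|_2\Big(\sum_j\big\{(\PP_n-P)\partial_\theta\dot\ell_K[e_j]\big\}^2\Big)^{1/2}
=O_p(Kr_n\cdot K^{5/2}n^{-1/2}).
\]
This is $o_p(n^{-1/2})$ by \ref{C6}. The corresponding errors for $\theta_K-\theta^*$ and for
$\hat\gamma-\gamma^*$ are $O_p(K^{3/2-s}n^{-1/2})$ and $O_p(K^{3/2}/n)$, and are also
negligible.

On $\{J=1\}$, the residual $U-\nu$ has mean zero given $(Y,Z,X)$. Only the derivative of this
residual therefore contributes to the expectations, so that
\[
P\partial_\theta\dot\ell_K[\delta]=-\langle L\xi_K,L\delta\rangle,\qquad
P\partial_\gamma\dot\ell_K=\EX\Big[J\frac{\kappa}{1-\nu}(L\xi_K)\,\partial_\gamma\nu\Big].
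\]
For $\delta=\hat\theta-\theta^*=\hat\delta+(\theta_K-\theta^*)$, the first expression equals
$-(\hat\alpha-\alpha^*)+O(K^{-s})$, by the definition of $\xi_K$ and \eqref{eq:xi}. The second
converges to the vector $c^*$ obtained by replacing $L\xi_K$ with $a^*$. Finally, $\dot\ell_K$ is
centered and converges in $L^2(P)$ to $\dot\ell^*=-J(U-\nu)\kappa a^*/(1-\nu)$. With \ref{C5},
equation \eqref{eq:taylor} becomes
\[
\hat\alpha-\alpha^*=\PP_n(\dot\ell^*+c^{*\top}\Psi)+o_p(n^{-1/2}).
\]
The central limit theorem gives the normal limit, with
$\sigma^2=\EX(\dot\ell^*+c^{*\top}\Psi)^2$. By the Cauchy--Schwarz inequality,
$\sigma\lesssim\|a^*\|\lesssim1/\mathcal D$. The constants here depend only on the quantities
listed in the theorem.

\emph{Step 3: the variance is positive.} Suppose that $\sigma=0$. Then $c^{*\top}\Psi=0$ on
$\{J=0\}$. This event contains $\{T\ge\tau\}$, so it has positive probability given $(W,Z,X)$.
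Since $\Psi$ is a function of $(W,Z,X)$, it follows that $c^{*\top}\Psi=0$ almost surely. Hence
$\dot\ell^*=0$, which contradicts $\EX(\dot\ell^*)^2=\langle a^*,a^*\rangle>0$.

\emph{Step 4: consistency of $\hat\sigma$.} In the basis $(e_j)$, let $I$ be the matrix of the
form $\langle L\delta,L\delta'\rangle$, and let $\hat I$ be the matrix of its empirical version
in \eqref{eq:xihat}. By Lemma~\ref{lem:stab}, the operator norm of $I^{-1}$ is $O(K^2)$.

Let $N_\delta^2=J\{|\delta|_2^2+\sum_g\delta_{h_g}(Y)^2\}$, where $\delta_{h_g}$ are the
functional components of $\delta$. The formula for $L_\theta$ gives
\[
J|L\delta|\lesssim N_\delta,\qquad
J|(L_{\hat\theta}-L)\delta|\lesssim|\hat\theta-\theta^*|_\infty N_\delta .
\]
Consider the quadratic forms $N_\delta^2$ and $J\nu\kappa^2(L\delta)^2/(1-\nu)$. Their matrices
have $O(K^2)$ entries, each bounded by $O(K)$. Their sample means therefore differ from their
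expectations by $O_p(K^2n^{-1/2})$ in the Frobenius norm. In particular, with probability tending
to one, $\PP_nN_\delta^2\lesssim|\delta|_2^2$ for all $\delta\in\cP_K$. Combined with
\eqref{eq:rates}, these bounds show that $\hat I-I$ has operator norm
$O_p(K^2(\log n/n)^{1/2})=o_p(K^{-2})$.

It follows that $\hat I$ is invertible with probability tending to one, and that its inverse has
norm $O_p(K^2)$. From $\hat\xi-\xi_K=\hat I^{-1}(I-\hat I)\xi_K$, \eqref{eq:poly} and
\eqref{eq:xi}, we obtain
\[
|\hat\xi-\xi_K|_\infty=O_p\big(K^{1/2}\cdot K^2\cdot K^2(\log n/n)^{1/2}\cdot K\big)=o_p(1).
\]
We also have $|\xi_K|_\infty(|\hat\theta-\theta^*|_\infty+|\hat\gamma-\gamma^*|)=o_p(1)$. Hence,
replacing $(\hat\theta,\hat\gamma,\hat\xi)$ by $(\theta^*,\gamma^*,\xi_K)$ changes
$\dot\ell(\hat\theta,\hat\gamma)[\hat\xi]$ and the summands of $\hat c$ by $o_p(1)$, uniformly
over the observations. Since $\|L\xi_K-a^*\|\to0$, Markov's inequality, the law of large numbers
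and \ref{C5} give $\hat c\to c^*$ and $\hat\sigma^2\to\sigma^2$ in probability.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\item Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response
models. \emph{Journal of Econometrics} 113, 231--263.
\item Abadie, A., Angrist, J. and Imbens, G. (2002). Instrumental variables estimates of the
effect of subsidized training on the quantiles of trainee earnings. \emph{Econometrica} 70,
91--117.
\item Abbring, J. H. and van den Berg, G. J. (2003). The identifiability of the mixed
proportional hazards competing risks model. \emph{Journal of the Royal Statistical Society B} 65,
701--710.
\item Chen, H., Ding, P., Geng, Z. and Zhou, X.-H. (2015). Semiparametric inference of the
complier average causal effect with nonignorable missing outcomes. \emph{ACM Transactions on
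Intelligent Systems and Technology} 7. arXiv:1409.0895.
\item Chen, H., Geng, Z. and Zhou, X.-H. (2009). Identifiability and estimation of causal effects
in randomized trials with noncompliance and completely nonignorable missing data.
\emph{Biometrics} 65, 675--682.
\item Crommen, G., Beyhum, J. and Van Keilegom, I. (2025). Estimation of the complier causal
hazard ratio under dependent censoring. arXiv:2504.02096.
\item Cuzick, J., Sasieni, P., Myles, J. and Tyrer, J. (2007). Estimating the effect of treatment
in a proportional hazards model in the presence of non-compliance and contamination.
\emph{Journal of the Royal Statistical Society B} 69, 565--588.
\item Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas.
\emph{Biometrika} 110, 721--738.
\item Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for
dependent censoring. \emph{Journal of the American Statistical Association} 119, 1044--1054.
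\item D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous
selection. \emph{Journal of Econometrics} 154, 1--15.
\item Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks
model. \emph{Biometrika} 76, 325--330.
\item Hiabu, M., Lo, S. M. S. and Wilke, R. A. (2025). Identifiability and estimation of the
competing risks model under exclusion restrictions. \emph{Statistica Neerlandica} 79.
\item Imai, K. (2009). Statistical analysis of randomized experiments with non-ignorable missing
binary outcomes: an application to a voting experiment. \emph{Journal of the Royal Statistical
Society C} 58, 83--104.
\item Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average
treatment effects. \emph{Econometrica} 62, 467--475.
\item Lo, S. M. S. and Wilke, R. A. (2022). A single risk approach to the semiparametric copula
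competing risks model. arXiv:2205.06087.
\item Shen, X. (1997). On methods of sieves and penalization. \emph{Annals of Statistics} 25,
2555--2591.
\item Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent
censoring or competing risks. arXiv:2603.22914.
\item Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing
data with nonignorable nonresponse. \emph{Biometrika} 90, 747--764.
\item Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula
models for dependent censoring with one excluded covariate. arXiv:2612.01374.
\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks.
\emph{Proceedings of the National Academy of Sciences} 72, 20--22.
\item Willems, I., Beyhum, J. and Van Keilegom, I. (2025). Bounds for the regression parameters
in dependently censored survival models. arXiv:2503.11210.
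\item Ying, A. (2024). Proximal survival analysis to handle dependent right censoring.
\emph{Journal of the Royal Statistical Society B} 86. arXiv:2208.07014.
\item Zhao, J. and Shao, J. (2015). Semiparametric pseudo-likelihoods in generalized linear
models with nonignorable missing data. \emph{Journal of the American Statistical Association}
110, 1577--1590.
\item Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing
risks based on an assumed copula. \emph{Biometrika} 82, 127--138.
\item Zuo, S., Ding, P. and Yang, F. (2024). Identifiability of the instrumental variable model
with the treatment and outcome missing not at random. Preprint.
\end{list}
\endgroup

\end{document}
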